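# STEP COUNTS FOR THE METHOD OF CENTERS WITH STEEPEST ASCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The logarithmic method of centers is studied in Mifflin's form, where each subproblem is solved to a fixed gradient tolerance by steepest ascent with exact line searches. The problem is assumed to be concave and $C^3$, with a strictly feasible point, a bounded level set, strict complementarity and independent active gradients. Subproblem $k$ is shown to take $O(k+D_k/\delta_k^2)$ steps, where $\delta_k$ is the objective gap and $D_k$ is the distance moved tangent to the active constraints. This order is exact under a zigzag condition on the active gradients. The condition is verified for almost all gradients when two constraints are active, and for almost all gradients and a sufficiently large barrier weight when more are active.

Under the zigzag condition, reaching accuracy $t$ at a vertex takes order $\ln^2(1/t)$ steps. Polynomial problems in three variables take order $t^{-2+1/(r-1)}$ steps for each even $r\ge2$, so the exponent in the known bound $O(t^{-2})$ cannot be lowered. With two variables, one active constraint and a second order condition, three steps per subproblem eventually suffice.

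## 1. INTRODUCTION

Let $f,g_1,\dots,g_m$ be concave functions on $E^n$, and suppose $f$ is to be maximized subject to $g_i(x)\ge0$ for $i=1,\dots,m$. Denote the optimal value by $f^*$. Given a strictly feasible point $x^{k-1}$ with value $f^{k-1}$, the logarithmic form of Huard's method of centers [6] takes as $x^k$ an approximate maximizer of

$$d^k(x)=\ln\big(f(x)-f^{k-1}\big)+\beta\sum_{i=1}^m\ln g_i(x).\tag{1.1}$$

In the version of Mifflin [10] (see also [11]), this maximization begins with an exact line search along $\nabla f(x^{k-1})$. It continues by steepest ascent and stops when $\|\nabla d^k\|\le\varepsilon$. Both $\beta$ and $\varepsilon$ stay fixed. Let $\ell(k)$ be the number of line searches in subproblem $k$, and put

$$\delta_k=f^*-f^{k-1},\qquad N(t)=\sum_{k:\ \delta_k>t}\ell(k).$$

Thus $N(t)$ is the total number of steps used to reach accuracy $t$. Mifflin proved that $\delta_k$ decreases linearly. His Lemmas 5.4, 5.6 and 5.7 give $\ell(k)=O(\delta_k^{-2})$, and hence $N(t)=O(t^{-2})$. The question treated here is how many steps are actually taken on a given problem.

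Later work on gradient methods for barrier subproblems also gives upper bounds. Hinder and Ye [5] obtained a polynomial bound with adaptive step sizes and nonconvex constraints. Usmanova, As, Kamgarpour and Krause [15] obtained the orders $t^{-2}$ and $t^{-1}$, up to logarithms, for convex and strongly convex problems. Azmi and De Marchi [2] bounded the total number of proximal gradient steps. Matching lower bounds for exact line searches do not appear to be known.

Lootsma [7] and Murray [12] described the ill-conditioning of barrier Hessians. De Klerk, Glineur and Taylor [3] found the worst case of exact line search for a given condition number. These results do not bound $\ell(k)$ from below, because each subproblem starts from a very special point and an exact line search may take a long step. For quadratic functions Akaike [1] showed that steepest ascent settles into a zigzag; see also Forsythe [4] and Nocedal, Sartenaer and Zhu [14]. His monotonicity argument is the starting point for the lower bounds below.

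Section 2 states the standing assumptions: concave $C^3$ data, a strictly feasible start, a bounded level set, strict complementarity and $p\ge1$ independent active gradients. Section 3 shows that a zigzag on a narrow ridge persists although the function is not quadratic.

The main result is proved in Section 4. If $D_k$ is the length of the part of $x^k-x^{k-1}$ tangent to the active constraints, then

$$\ell(k)\asymp k+\frac{D_k}{\delta_k^2}.\tag{1.2}$$

The upper bound needs only the standing assumptions. The lower bound also needs a zigzag condition, which involves only $\beta$ and the active gradients weighted by their multipliers. Neither bound needs a second order condition or a unique optimal point.

Section 5 examines the zigzag condition. For $p=2$ it holds exactly when the two weighted gradients have different lengths. For $p\ge3$ it holds on a nonempty open set of gradients for each $\beta$, and for almost every set of gradients once $\beta$ is large enough.

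In Section 6 the estimate (1.2) is summed. Under the zigzag condition $N(t)\asymp\ln^2(1/t)$ when $p=n$. Under second order sufficiency $N(t)=O(1/t)$, and this is the exact order if the zigzag condition holds and $\varepsilon$ is below an explicit threshold. Examples then show that the exponent 2 is best possible.

Section 7 treats $p=1$ under second order sufficiency. Here the zigzag condition fails. If $n=2$, then $N(t)\asymp\ln(1/t)$, although the condition number of the subproblems grows like $1/\delta_k$. If $n\ge3$, $f$ is linear and $\varepsilon$ is small, an explicit nondegeneracy condition gives $N(t)\asymp1/t$ again.

## 2. THE ALGORITHM AND ITS OUTER ITERATIONS

The following are assumed in Sections 2 and 4 through 7.

(2.1) The functions $f,g_1,\dots,g_m$ are concave and three times continuously differentiable on $E^n$. The starting point $x^0$ is strictly feasible, and the set $S^1$ of feasible points with $f(x)\ge f(x^0)$ is bounded.

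(2.2) There are an optimal point $x^*$, a Kuhn-Tucker multiplier vector $u^*$ and an integer $p\ge1$ such that $u_i^*>0$ for $i\le p$ and $g_i(x^*)>0$ for $i>p$.

(2.3) The vectors $a_i=u_i^*\nabla g_i(x^*)$, $i=1,\dots,p$, are linearly independent.

Let $X^*$ be the optimal set, and put

$$\Lambda=f+\sum_{i\le p}u_i^*g_i,\qquad a=\sum_{i\le p}a_i=-\nabla f(x^*).$$

Let $V$ be the span of the $a_i$, and let $P^*$ be the orthogonal projector onto $T=V^\perp$. Let $h\in V$ be the vector with $a_i\cdot h=1$ for all $i\le p$.

**Algorithm:**

Fix $\beta>0$ and $\varepsilon>0$. In subproblem $k$, let $z_1$ maximize $d^k$ on the ray from $x^{k-1}$ in the direction $\nabla f(x^{k-1})$. For $j\ge1$, let $z_{j+1}$ maximize $d^k$ on the ray from $z_j$ in the direction $\nabla d^k(z_j)$. Ties are broken arbitrarily. Let $\ell(k)$ be the first $j\ge1$ with $\|\nabla d^k(z_j)\|\le\varepsilon$, and set $x^k=z_{\ell(k)}$.

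Each $\ell(k)$ is finite [10, Lemma 5.7]. Let $P_k$ be the orthogonal projector onto $\{v\mid\nabla g_i(x^{k-1})\cdot v=0,\ i\le p\}$, and define

$$D_k=\|P_k(x^k-x^{k-1})\|.$$

Unless stated otherwise, $c$ and $C$ denote positive constants which may depend on the problem, $x^0$, $\beta$ and $\varepsilon$, but not on $k$, $j$ or $t$. The notation $A\asymp B$ means $cB\le A\le CB$. Estimates are asserted for all large $k$ and all small $t$.

The first lemma uses an argument of Mangasarian [9].

**Lemma 2.1:**

The multiplier vector is unique. The gradients of $f,g_1,\dots,g_p$ are constant on $X^*$, and $X^*-x^*\subset T$. Moreover $\nabla f\ne0$ on $S^1$.

**Proof:**

Every multiplier vector vanishes for $i>p$ and is therefore determined by (2.3). If $x'\in X^*$, then $\Lambda(x')=\Lambda(x^*)$ and $\nabla\Lambda(x^*)=0$. So the gradient inequality from $x^*$ to $x'$ is an equality for each concave summand of $\Lambda$. For $i\le p$ this gives $a_i\cdot(x'-x^*)=0$, because $g_i(x')=g_i(x^*)=0$. It also shows that $x'$ maximizes $g_i(x)-\nabla g_i(x^*)\cdot x$, whence $\nabla g_i(x')=\nabla g_i(x^*)$. The same argument applies to $f$. A feasible point with $\nabla f=0$ would be optimal, whereas $\nabla f=-a\ne0$ on $X^*$. ||

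Hence the algorithm generates an infinite sequence. The next statement collects Theorems 2.5 and 2.6 and Lemmas 3.3 and 3.4 of [10] in the present setting.

**Lemma 2.2 (Mifflin):**

Let $\mu_k=\beta(f^k-f^{k-1})$ and $u_i^k=\mu_k/g_i(x^k)$. Then $f^k\to f^*$, $u^k\to u^*$ and $(f^*-f^k)/\mu_k\to p$. For $i>p$, $\liminf g_i(x^k)>0$.

It follows that

$$\frac{\delta_{k+1}}{\delta_k}\to\frac{\beta p}{1+\beta p},\qquad \mu_k\asymp\delta_k,\qquad \ln\frac1{\delta_k}\asymp k,\qquad \frac{u_i^*g_i(x^{k-1})}{\delta_k}\to\frac1p\quad(i\le p).\tag{2.4}$$

The compact sets $\{x\in S^1\mid f(x)\ge f^{k-1}\}$ decrease to $X^*$. By Lemma 2.1, $u_i^*\nabla g_i\to a_i$ for $i\le p$ and $\nabla f\to-a$ uniformly on these sets. In particular $P_k\to P^*$.

## 3. STEEPEST ASCENT ON A NARROW RIDGE

In this section $\phi$ is any concave $C^2$ function on an open convex set, and $H=-\nabla^2\phi$. The level set $\Omega=\{\xi\mid\phi(\xi)\ge\phi(\xi_1)\}$ is assumed to be compact. It is also assumed, for some $L\ge1$ and $0<\delta\le1$, that

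$$\|H(\xi)\|\le L,\qquad \|H(\xi+v)-H(\xi)\|\le L\Big[(v\cdot H(\xi)v)^{1/2}+\delta\|v\|\Big]\tag{3.1}$$

whenever $\xi,\xi+v\in\Omega$ and $\|v\|\le1$. This is a relative of self-concordance [13]. It implies that $H$ is Lipschitz on the convex set $\Omega$ with constant $2L^{3/2}$.

Let $\xi_1,\xi_2,\dots$ be generated by steepest ascent with exact line searches. While $q_j=\nabla\phi(\xi_j)\ne0$, define

$$s_j=\xi_{j+1}-\xi_j=\lambda_jq_j,\qquad e_j=\frac{q_j}{\|q_j\|},\qquad H_j=\int_0^1H(\xi_j+\theta s_j)\,d\theta,$$

$$\rho_j=\frac{\|q_{j+1}\|}{\|s_j\|},\qquad \alpha_j=q_j\cdot s_j=\frac{\|s_j\|^2}{\lambda_j}.$$

Since $q_j-q_{j+1}=H_js_j$ and $q_{j+1}\cdot q_j=0$,

$$\frac1{\lambda_j}=e_j\cdot H_je_j\le L,\qquad \rho_j=\|H_je_j-(e_j\cdot H_je_j)e_j\|\le\|H_je_j\|\le L.\tag{3.2}$$

The point $\xi_j+q_j/L$ therefore lies on step $j$, and

$$\phi(\xi_{j+1})-\phi(\xi_j)\ge\|q_j\|^2/(2L).\tag{3.3}$$

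For a quadratic function $\rho_j^2$ is the variance which Akaike [1] proved to be nondecreasing. The next lemma accounts for the change in the Hessian.

**Lemma 3.1:**

Suppose $q_j$ and $q_{j+1}$ are nonzero. Put $v_j=s_j+s_{j+1}$, $w_j=(v_j\cdot H_jv_j)^{1/2}$ and $\Delta_j=\|H_{j+1}-H_j\|$. Then

$$\rho_{j+1}\ge\rho_j-\Delta_j,\tag{3.4}$$

$$w_j^2\le\alpha_j-\alpha_{j+1}+\Delta_j\|s_{j+1}\|^2,\tag{3.5}$$

$$\Delta_j\le2L^{3/2}\|v_j\|,\qquad\text{and}\qquad\Delta_j\le L(w_j+\delta\|v_j\|)\ \text{ if }\|v_j\|\le1.\tag{3.6}$$

**Proof:**

The identity $H_je_j=e_j/\lambda_j-q_{j+1}/\|s_j\|$ gives $\rho_j=-e_{j+1}\cdot H_je_j$. The same identity at the next index gives

$$-e_j\cdot H_{j+1}e_{j+1}=e_j\cdot q_{j+2}/\|s_{j+1}\|\le\rho_{j+1}.$$

By symmetry of the matrices, (3.4) follows.

Next, $s_j\cdot H_js_j=\alpha_j$, $s_{j+1}\cdot H_js_j=-\alpha_{j+1}$ and $s_{j+1}\cdot H_{j+1}s_{j+1}=\alpha_{j+1}$. Expanding $w_j^2$ yields (3.5).

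Finally, traversing step $j+1$ backwards,

$$H_{j+1}-H_j=\int_0^1\big[H(\xi_{j+2}-\theta s_{j+1})-H(\xi_j+\theta s_j)\big]\,d\theta.$$

The two arguments differ by $(1-\theta)v_j$. So (3.6) follows from (3.1) and Jensen's inequality. ||

The gain in (3.6) is that only the displacement over two steps appears, and in a zigzag its stiff components nearly cancel. This allows the zigzag to be followed for order $\delta^{-2}$ steps.

**Lemma 3.2:**

Given $L$, $\rho>0$ and $K>0$, there are positive numbers $\delta_0,c,C$, depending only on these three, with the following property. If $\delta\le\delta_0$, $\rho_J\ge2\rho$ and $\|s_J\|\le K\delta$, then

$$\rho_j\ge\rho\quad\text{and}\quad\|s_j\|\le C\delta\qquad\text{for }J\le j\le J+c\delta^{-2}.$$

**Proof:**

Put $\Gamma=L/\rho^2$ and $A=2LK^2$. Call $j$ good if $\rho_j\ge\rho$ and $\alpha_j\le A\delta^2$. The index $J$ is good, with $\alpha_J\le A\delta^2/2$. The constants $C$ below do not depend on $c$.

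Let $j$ be good. Since $H_j^2\preceq LH_j$, (3.2) gives $\rho^2\le L/\lambda_j$. Hence $\lambda_j\le\Gamma$ and $\|s_j\|^2=\lambda_j\alpha_j\le\Gamma A\delta^2$. Also $0<\|q_{j+1}\|\le C\delta$, and

$$e_{j+1}\cdot H_je_{j+1}\ge\|H_je_{j+1}\|^2/L\ge\rho_j^2/L\ge1/\Gamma.$$

Suppose $\lambda_{j+1}>3\Gamma$. The segment from $\xi_{j+1}$ to $\xi_{j+1}+3\Gamma q_{j+1}$ then lies in $\Omega$, within distance $C\delta$ of every point of step $j$. For small $\delta$ this gives $e_{j+1}\cdot He_{j+1}\ge1/(2\Gamma)$ on the segment. The slope of $\phi$ at its far end is then negative, which is impossible before the line maximum. So $\lambda_{j+1}\le3\Gamma$ and $\|s_{j+1}\|\le C\delta$.

Now (3.6) gives $\Delta_j\le L(w_j+C\delta^2)$. Substituting this in (3.5) and using $C\delta^2w_j\le\frac12w_j^2+\frac12C^2\delta^4$ gives

$$\alpha_{j+1}+\tfrac12w_j^2\le\alpha_j+C\delta^4.$$

Suppose $J,\dots,j$ are good and $j+1-J\le c\delta^{-2}$. For small $c$, summation yields

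$$\alpha_{j+1}+\tfrac12\sum_{i=J}^jw_i^2\le\tfrac12A\delta^2+Cc\delta^2\le A\delta^2.$$

By the Cauchy-Schwarz inequality $\sum_{i=J}^j w_i\le(2Ac)^{1/2}$. Then (3.4) gives

$$\rho_{j+1}\ge2\rho-L\big[(2Ac)^{1/2}+Cc\big]\ge\rho$$

for small $c$. Thus $j+1$ is good, and the result follows by induction. ||

## 4. THE NUMBER OF STEPS IN A SUBPROBLEM

Fix $k$, and write $\delta=\delta_k$, $P=P_k$ and $x=x^{k-1}+\delta\xi$. Define

$$G_0(\xi)=\frac{f(x)-f^{k-1}}\delta,\qquad G_i(\xi)=\frac{u_i^*g_i(x)}\delta\quad(1\le i\le p),\qquad G_i(\xi)=g_i(x)\quad(i>p).$$

Put $\beta_0=1$ and $\beta_i=\beta$ for $i\ge1$. Then $\phi=\sum_{i=0}^m\beta_i\ln G_i$ differs from $d^k$ by a constant, and

$$H=\sum_{i=0}^m\beta_i\left[\frac{\nabla G_i\nabla G_i^T}{G_i^2}-\frac{\nabla^2G_i}{G_i}\right].\tag{4.1}$$

All the terms in (4.1) are positive semidefinite. For $x\in S^1$ the gradients $\nabla G_i$ are bounded, and they are $O(\delta)$ for $i>p$. The second and third derivatives of every $G_i$ are $O(\delta)$.

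The points $z_j$ correspond to steepest ascent iterates $\xi_j$ for $\phi$, and the notation of Section 3 will be used. The stopping test is $\|q_j\|\le\varepsilon\delta$. It is convenient to let the sequence continue beyond this test.

By (2.4), $\nabla\phi\to\nabla\psi$ as $k\to\infty$, uniformly on compact subsets of the domain of

$$\psi(\xi)=\ln(-a\cdot\xi)+\beta\sum_{i\le p}\ln\Big(\frac1p+a_i\cdot\xi\Big).$$

The *model sequence* $\bar\xi_1,\bar\xi_2,\dots$ is obtained by maximizing $\psi$ on the ray from $0$ in the direction $-a$ and then applying steepest ascent to $\psi$. It stops if it reaches a stationary point. Bars will mark the quantities belonging to this sequence.

The model sequence lies in $V$, where the domain of $\psi$ is an open simplex and $\psi$ is strongly concave. If it is infinite, it converges linearly to the maximizer in $V$, and $\bar\lambda_j\asymp1$.

**Definition:**

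The *zigzag condition* holds if the model sequence is infinite and does not converge superlinearly, that is, if $\limsup_j\|\bar q_{j+1}\|/\|\bar q_j\|>0$.

An equivalent requirement is that the sequence be infinite with $\limsup_j\bar\rho_j>0$. The condition depends only on $\beta$ and the inner products of $a_1,\dots,a_p$.

**Lemma 4.1:**

For each fixed $j$ for which $\bar\xi_j$ is defined, $\xi_j\to\bar\xi_j$ as $k\to\infty$.

**Proof:**

By induction, the starting point and direction of each line search converge to those of the model. The limiting direction is a nonzero vector of $V$. Along it the slope of $\psi$ changes sign strictly at the maximizer. The local uniform convergence of the gradients therefore gives convergence of the line maximizers. ||

**Lemma 4.2:**

There are constants $L\ge1$, $c_1\le1$ and $C_1$ such that the following hold for large $k$.

(a) $G_i\asymp1$ on $\Omega$ for every $i$, and (3.1) holds.

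(b) If $\xi\in\Omega$ and $\|Pv\|\le\|v\|/2$, then $v\cdot H(\xi)v\ge c_1\|v\|^2$. Consequently, for any $\xi,\xi+v\in\Omega$,

$$\phi(\xi+v)-\phi(\xi)\le\max\left[\frac{\|\nabla\phi(\xi)\|^2}{2c_1},\ 2\|\nabla\phi(\xi)\|\,\|Pv\|\right].\tag{4.2}$$

(c) $P\nabla G_i(0)=O(\delta)$ for every $i$, and $\|P\xi_1\|\le C_1\delta$. If $\xi\in\Omega$ and $\|P\xi\|\le1$, then $\|P\nabla\phi(\xi)\|\le C_1\delta$.

**Proof:**

(a) Since $\Lambda\le f^*$, the inequality $G_0+\dots+G_p\le1$ holds on $\Omega$. The other $G_i$ are bounded because $S^1$ is compact. By Lemmas 2.2 and 4.1, $G_i(\xi_1)\ge c$ for every $i$. The inequality $\phi\ge\phi(\xi_1)$ then bounds each $G_i$ below on $\Omega$. Thus (4.1) gives

$$\|H\|\le C,\qquad\sum_i(\nabla G_i\cdot v)^2\le C\,v\cdot Hv.$$

Between $\xi$ and $\xi+v$, with $\|v\|\le1$, the value of $G_i$ changes by at most $|\nabla G_i(\xi)\cdot v|+C\delta\|v\|$. Its first and second derivatives change by at most $C\delta\|v\|$. Substitution in (4.1) proves (3.1).

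(b) For $1\le i\le p$, $\nabla G_i=a_i+o(1)$ uniformly on $\Omega$. Since $P\to P^*$, the hypothesis on $v$ gives $\|(I-P^*)v\|\ge\|v\|/3$. The first assertion follows from (2.3) and (4.1).

For such $v$, the left side of (4.2) is at most $\|\nabla\phi(\xi)\|\|v\|-c_1\|v\|^2/2$. For all other $v$, concavity bounds it by $\|\nabla\phi(\xi)\|\|v\|$, and $\|v\|<2\|Pv\|$.

(c) The vector $P\nabla G_i(0)$ is zero for $1\le i\le p$ and is $O(\delta)$ for $i>p$. The stopping test of the previous subproblem gives

$$P\nabla G_0(0)=(f^{k-1}-f^{k-2})\,P\Big[\nabla d^{k-1}(x^{k-1})-\beta\sum_{i>p}\frac{\nabla g_i(x^{k-1})}{g_i(x^{k-1})}\Big]=O(\delta).$$

As $\xi_1$ is a bounded multiple of $\nabla G_0(0)$, it follows that $P\xi_1=O(\delta)$.

Now let $\xi\in\Omega$ with $\|P\xi\|\le1$. For $1\le i\le p$, the bounded difference $G_i(\xi)-G_i(0)$ equals $(a_i+o(1))\cdot\xi$. Hence $\|\xi\|\le C+o(1)\|\xi\|$, so $\xi$ is bounded. Therefore $\nabla G_i(\xi)=\nabla G_i(0)+O(\delta)$ for every $i$, and the last assertion follows from (a). ||

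A subproblem has two phases. In the first, the gradient is nearly normal to the active constraints and falls geometrically. Define

$$C_2=C_1/c_1,\qquad M=\lceil4L/c_1\rceil,\qquad K=\max[\varepsilon,16LC_2].$$

Let $J$ be the first index $j\ge1$ with $\|q_j\|\le K\delta$. Then $J\le\ell(k)$.

**Lemma 4.3:**

For large $k$, $J\le Ck$ and $\|P\xi_J\|\le C_2J\delta$. Moreover

$$\lambda_l\le1/c_1,\qquad\|q_l\|\le C\,2^{-(l-j)/M}\|q_j\|\qquad\text{for }1\le j\le l<J.\tag{4.3}$$

**Proof:**

Let $J'=\min[J,\lfloor1/(C_2\delta)\rfloor]$. Suppose $j<J'$ and $\|P\xi_j\|\le C_2j\delta$. By Lemma 4.2(c), $\|Pq_j\|\le C_1\delta\le\|q_j\|/2$. Then Lemma 4.2(b) and (3.2) give

$$\lambda_j\le1/c_1,\qquad\|Ps_j\|\le C_2\delta,\qquad\|q_{j+1}\|\le(L/c_1)\|q_j\|.$$

By induction these inequalities hold for all $j<J'$, and $\|P\xi_{J'}\|\le C_2J'\delta$.

Suppose $j+M\le J'$, and apply (4.2) with $v=\xi_{j+M}-\xi_j$. Here $\|Pv\|\le C_2M\delta\le C_2M\|q_j\|/K$. Together with (3.3) this gives

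$$\frac M{2L}\min_{j\le l<j+M}\|q_l\|^2\le\max\left[\frac1{2c_1},\frac{2C_2M}K\right]\|q_j\|^2\le\frac M{8L}\|q_j\|^2.$$

So the gradient norm is halved at some index within $M$ steps of $j$. In between, it grows by at most the factor $(L/c_1)^M$. Repeating this argument proves (4.3) with $J'$ in place of $J$.

Since $\|q_1\|\le C$ and $\|q_l\|>K\delta$ for $l<J'$, it follows that $J'\le C\ln(1/\delta)\le Ck$. For large $k$ this forces $J'=J$. ||

**Theorem 4.4:**

Under (2.1)–(2.3), for all large $k$,

$$\ell(k)\le C\,(k+D_k/\delta_k^2).$$

**Proof:**

Write $\ell=\ell(k)$ and $v=\xi_\ell-\xi_J$. Then $\|Pv\|\le D_k/\delta+C_2J\delta$. The stopping test fails for $J\le j<\ell$. So (3.3) and (4.2) give

$$(\ell-J)\frac{\varepsilon^2\delta^2}{2L}\le\phi(\xi_\ell)-\phi(\xi_J)\le\frac{K^2\delta^2}{2c_1}+2K(D_k+C_2J\delta^2).$$

The result follows because $J\le Ck$. ||

For the lower bound, the zigzag of the model is carried through the first phase and then prolonged by Lemma 3.2.

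**Theorem 4.5:**

If (2.1)–(2.3) and the zigzag condition hold, then for all large $k$

$$\ell(k)\asymp k+D_k/\delta_k^2.$$

**Proof:**

Choose $\rho>0$ with $\bar\rho_j>4\rho$ for infinitely many $j$. Let $\eta>0$ be a small number, to be fixed below. Choose $j_0$ with $\bar\rho_{j_0}>4\rho$ and $\|\bar q_{j_0}\|<\eta$. By Lemma 4.1, for large $k$,

$$\rho_{j_0}>3\rho,\qquad c\le\|q_{j_0}\|<\eta,\qquad j_0+1<J.$$

By (4.3), $\sum_{j_0\le j<J}\|s_j\|\le C\eta$, where $C$ does not depend on $\eta$ or $j_0$. Hence (3.4) and the first part of (3.6) show that a suitable $\eta$ gives

$$\rho_j\ge2\rho\qquad\text{for }j_0\le j<J.\tag{4.4}$$

For these indices $\|q_{j+1}\|=\rho_j\lambda_j\|q_j\|\ge(2\rho/L)\|q_j\|$. Since $\|q_J\|\le K\delta$, it follows that

$$\ell(k)\ge J\ge c\ln(1/\delta)\ge ck.$$

Also $\|s_{J-1}\|=\|q_J\|/\rho_{J-1}\le K\delta/(2\rho)$. So Lemma 3.2 applies from the index $J-1$. Let $c_2$ be the constant $c$ of that lemma.

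If $\ell(k)\le c_2\delta^{-2}$, every step from $J$ until termination has length at most $C\delta$. By Lemma 4.3,

$$D_k/\delta=\|P\xi_{\ell(k)}\|\le C\ell(k)\delta,$$

and so $\ell(k)\ge cD_k/\delta^2$. If $\ell(k)>c_2\delta^{-2}$, the same conclusion holds because $D_k$ is at most the diameter of $S^1$. The upper bound is Theorem 4.4. ||

## 5. VERIFICATION OF THE ZIGZAG CONDITION

Let $B=\sum_{i\le p}a_ia_i^T$. This matrix is positive definite on $V$, and $Bh=a$. In the coordinates $y_i=1/p+a_i\cdot\xi$ on $V$,

$$\psi=\ln\Big(1-\sum y_i\Big)+\beta\sum\ln y_i.$$

The line spanned by $h$ is the diagonal $y_1=\dots=y_p$. It contains the starting point $\xi=0$. It also contains the maximizer, at which every $y_i$ equals $y^*=\beta/(1+\beta p)$.

**Lemma 5.1:**

Suppose $a$ is not parallel to $h$, and the model sequence lies in a two-dimensional subspace of $V$ containing $a$, $h$ and $Ba$. Then the zigzag condition holds.

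**Proof:**

Let $e$ be a unit vector of this subspace orthogonal to $a$. Successive search directions are orthogonal, so they alternate between multiples of $a$ and multiples of $e$. A step along $e$ leaves $\sum y_i$ fixed. By the inequality of arithmetic and geometric means it ends on the diagonal.

A step along $a$ thus starts from a point $(\sigma,\dots,\sigma)$ with $\sigma>0$ and ends at a point $y$ off the diagonal. In particular $y$ is not the maximizer. If the following step reached the maximizer, then $\sum y_i=py^*$. The slope of $\psi$ at $y$ in the direction of the step just completed would be

$$\beta\sum_i(y_i-\sigma)\Big(\frac1{y_i}-\frac1{y^*}\Big)=-\beta\sigma\Big(\sum_i\frac1{y_i}-\frac p{y^*}\Big).$$

This is negative by the inequality of arithmetic and harmonic means, contradicting the exact line search. So the sequence is infinite.

At the maximizer, $-\nabla^2\psi=\beta(y^*)^{-2}(B+\beta aa^T)$. Hence

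$$\bar\rho_j=\frac{|e\cdot\bar H_ja|}{\|a\|}\to\frac{\beta\,|e\cdot Ba|}{(y^*)^2\|a\|}.$$

If the limit were zero, $a$ would be an eigenvector of $B$, and $h=B^{-1}a$ would be parallel to $a$. ||

**Theorem 5.2:**

Let $\beta>0$. For $p=2$, the zigzag condition holds if and only if $\|a_1\|\ne\|a_2\|$. For each $2\le p\le n$, the independent systems $(a_1,\dots,a_p)$ satisfying it form a nonempty open set.

**Proof:**

If $a$ is parallel to $h$, the first step runs along the diagonal to the maximizer, and the condition fails. For $p=2$ this happens exactly when $a_1\cdot a=a_2\cdot a$, that is, when $\|a_1\|=\|a_2\|$. Otherwise Lemma 5.1 applies.

For general $p$, take mutually orthogonal vectors with $\|a_1\|=\dots=\|a_{p-1}\|\ne\|a_p\|$. By symmetry, Lemma 5.1 applies to the plane $y_1=\dots=y_{p-1}$.

To prove openness, start from a system satisfying the condition. The constants in the linear convergence of the model sequence are locally uniform in the system. So is the Lipschitz constant of $\nabla^2\psi$ on the level set. Any finite number of iterates depend continuously on the system. The argument leading to (4.4) therefore gives $\bar\rho_j\ge2\rho$ for all $j\ge j_0$ and all nearby systems. ||

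**Theorem 5.3:**

If $h$, $a$ and $Ba$ are linearly independent, the zigzag condition holds for all sufficiently large $\beta$. For $p\ge3$ this hypothesis holds for almost all systems $(a_1,\dots,a_p)$.

**Proof:**

The hypothesis is equivalent to independence of $a,Ba,B^2a$, which is the nonvanishing of a polynomial in the $a_i$. For $p\ge3$ it is satisfied by orthogonal vectors of distinct lengths. This proves the last assertion.

For the first assertion put $\delta=1/\beta$. In this proof constants are independent of $\beta$, and limits are taken as $\beta\to\infty$. The substitution $\xi=-\zeta/(p\beta)$ preserves steepest ascent. Up to a constant it turns $\psi$ into the following function on $V$:

$$\phi(\zeta)=\big[\ln(a\cdot\zeta)-a\cdot\zeta+1\big]+\beta\sum_i\big[\ln(1-\delta a_i\cdot\zeta)+\delta a_i\cdot\zeta\big].$$

Every bracket is nonpositive, and $\phi(\zeta_1)\ge\phi(a/\|a\|^2)\ge-C\delta$. So $\zeta$ is bounded on $\Omega$, and $a\cdot\zeta=1+O(\delta^{1/2})$ there. On $\Omega$,

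$$\nabla\phi=\Big(\frac1{a\cdot\zeta}-1\Big)a-\delta B\zeta+O(\delta^2),\qquad H=\frac{aa^T}{(a\cdot\zeta)^2}+\delta\sum_i\frac{a_ia_i^T}{(1-\delta a_i\cdot\zeta)^2}.$$

Thus (3.1) holds with a fixed $L$, and $H\succeq c\delta I$ on $V$.

Let $\omega$ be the component of $Ba/\|a\|^2$ orthogonal to $a$, which is nonzero. Since $\zeta_1\to a/\|a\|^2$ and $q_1\cdot a=0$, it follows that $q_1/\delta\to-\omega$. By (3.2), $s_1\to-\gamma\omega$, where $\gamma=\|\omega\|^2/(\omega\cdot B\omega)$. Hence

$$q_2/\delta=(q_1-H_1s_1)/\delta\to\gamma B\omega-\omega.$$

This limit is not orthogonal to $a$, because $a\cdot B\omega=\|a\|^2\|\omega\|^2$. Nor is it parallel to $a$. If it were, the span of $a$ and $Ba$ would be invariant under $B$ and would contain $h$.

As $H_2\to aa^T$, (3.2) shows that $\lambda_2$ is bounded and that $\rho_2$ has a positive limit, say $3\rho$. Then $\|s_2\|=O(\delta)$. Lemma 3.2 gives $\rho_j\ge\rho$ for $2\le j\le j_1=2+\lfloor c\delta^{-2}\rfloor$.

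By strong concavity and (3.3), $\max\phi-\phi(\zeta_j)\le C(1-c\delta)^j$. Strong concavity along step $j$ also gives $\|s_j\|^2\le C\delta^{-1}[\phi(\zeta_{j+1})-\phi(\zeta_j)]$. Therefore

$$\sum_{j\ge j_1}\|s_j\|\le C\delta^{-3/2}e^{-c/\delta}\to0.$$

For large $\beta$, (3.4) and (3.6) now show by induction that the sequence is infinite and that $\rho_j\ge\rho/2$ for all $j\ge j_1$. ||

It is not settled here whether, for $p\ge3$ and an arbitrary fixed $\beta$, the zigzag condition holds for almost all systems.

## 6. THE TOTAL NUMBER OF STEPS

The number of indices with $\delta_k>t$ has order $\ln(1/t)$. Summing Theorems 4.4 and 4.5 therefore gives the following.

**Corollary 6.1:**

Under (2.1)–(2.3),

$$N(t)\le C\Big[\ln^2(1/t)+\sum_{k:\ \delta_k>t}D_k/\delta_k^2\Big].\tag{6.1}$$

Under the zigzag condition the two sides have the same order. If $p=n$, then $D_k=0$ for large $k$, so $N(t)=O(\ln^2(1/t))$, and this order is exact under the zigzag condition.

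The next lemma evaluates sums of the kind appearing in (6.1).

**Lemma 6.2:**

If $0<\theta\le1$ and the vectors $w_k$ satisfy $\|w_k\|\asymp\delta_k^\theta$, then

$$\sum_{k:\ \delta_k>t}\|w_k-w_{k-1}\|/\delta_k^2\asymp t^{\theta-2}.$$

**Proof:**

By (2.4), the upper bound is a geometric sum. Let $k$ be the last index in the sum, so that $\delta_k\asymp t$. For a sufficiently large fixed integer $R$, $\|w_{k-R}\|\ge2\|w_k\|$. The last $R$ numerators then add up to at least $\|w_k\|\ge ct^\theta$. Their denominators are at most $Ct^2$. ||

The second order sufficient condition is that

$$W=-P^*\nabla^2\Lambda(x^*)P^*\ \text{ is positive definite on }T.\tag{6.2}$$

By Lemma 2.1 it implies $X^*=\{x^*\}$, so that $x^k\to x^*$. Define

$$b=P^*\Big[\nabla^2\Lambda(x^*)h+\sum_{i>p}\frac{\nabla g_i(x^*)}{g_i(x^*)}\Big].$$

**Theorem 6.3:**

Assume (2.1)–(2.3) and (6.2). Then $\ell(k)=O(1/\delta_k)$ and $N(t)=O(1/t)$. If $\varepsilon<\beta\|b\|$, the sum in (6.1) has order $1/t$. If in addition the zigzag condition holds, then $N(t)\asymp1/t$.

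**Proof:**

Put $v=x^k-x^*$. For $i\le p$, Lemma 2.2 gives $u_i^*g_i(x^k)=\mu_k(1+o(1))$. Hence

$$(I-P^*)v=\mu_kh+o(\mu_k+\|v\|).$$

Apply $P^*$ to the identity

$$(\mu_k/\beta)\nabla d^k(x^k)=\nabla f(x^k)+\sum_{i=1}^mu_i^k\nabla g_i(x^k).$$

For $i\le p$, $u_i^k\to u_i^*$ and $P^*\nabla g_i(x^k)=O(\|v\|)$. It follows that

$$WP^*v=\mu_k\big[b-\beta^{-1}P^*\nabla d^k(x^k)\big]+o(\mu_k+\|v\|).$$

Thus $\|v\|=O(\delta_k)$ and $D_k=O(\delta_k)$. The upper bounds follow from Theorem 4.4.

If $\varepsilon<\beta\|b\|$, the last display gives $\|P^*(x^k-x^*)\|\asymp\delta_k$. Since $P_k\to P^*$,

$$D_k=\|P^*(x^k-x^{k-1})\|+o(\delta_k).$$

Lemma 6.2 with $\theta=1$ and Corollary 6.1 complete the proof. ||

Without (6.2), the cost can come arbitrarily close in exponent to the general bound $O(t^{-2})$.

**Theorem 6.4:**

Let $\beta>0$ and $\varepsilon>0$ be arbitrary. Let $r\ge2$ be even and $\kappa>\varepsilon/\beta$. For the problem of maximizing $-x_1-2x_2-x_3^r$ subject to

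$$x_1\ge0,\qquad x_2\ge0,\qquad1+\kappa x_3\ge0,$$

and for every strictly feasible starting point,

$$N(t)\asymp t^{-2+1/(r-1)}.$$

**Proof:**

Assumptions (2.1)–(2.3) hold with $X^*=\{0\}$, $p=2$, $a_1=(1,0,0)$ and $a_2=(0,2,0)$. The zigzag condition holds by Theorem 5.2. The third component of the stopping test gives

$$\left|\frac{\beta\kappa}{1+\kappa x_3^k}-\frac{r\,(x_3^k)^{r-1}}{f^k-f^{k-1}}\right|\le\varepsilon.$$

Since $x_3^k\to0$ and $\beta\kappa>\varepsilon$, it follows that $x_3^k\asymp\delta_k^{1/(r-1)}$. Here $D_k=|x_3^k-x_3^{k-1}|$. The result follows from Lemma 6.2 and Corollary 6.1. ||

## 7. ONE ACTIVE CONSTRAINT

When $p=1$, the model sequence ends at $\bar\xi_1=-h/(1+\beta)$. The opening search along $\nabla f$ removes the stiff component of the gradient, so the next step can be long. A normal correction followed by a gradient step is the principle of Luenberger's combined method [8]. In the method of centers it occurs without being designed. The notation of Section 4 is used again.

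**Theorem 7.1:**

Assume (2.1)–(2.3) and (6.2), with $p=1$ and $n=2$. Then $\ell(k)\le3$ for all large $k$, and $N(t)\asymp\ln(1/t)$.

**Proof:**

The search directions alternate between multiples of $\nu=\nabla f(x^{k-1})/\|\nabla f(x^{k-1})\|$ and multiples of a unit vector $e\perp\nu$. By Lemma 4.2(c), $P\nu=O(\delta)$. So $e$ lies within $O(\delta)$ of the range of $P$, and $\nabla G_i(0)\cdot e=O(\delta)$ for every $i$. Hence $\|q_1\|=|q_1\cdot e|=O(\delta)$. By (4.1), $\|He\|=O(\delta)$ on bounded parts of $\Omega$.

On all of $\Omega$, (4.1) gives $H\succeq-c\delta\nabla^2\Lambda(x)$. By (6.2), $e\cdot He\ge c\delta$ there, so $s_1$ is bounded.

Suppose the subproblem does not stop in two steps. Then

$$\|q_2\|\le\|H_1e\|\,\|s_1\|=O(\delta).$$

The next step is along $\nu$, and $\lambda_2\le1/c_1$ by Lemma 4.2(b). Also $\rho_2=|e\cdot H_2\nu|=O(\delta)$. Therefore $\|q_3\|=\rho_2\lambda_2\|q_2\|=O(\delta^2)$, which is below $\varepsilon\delta$ for large $k$. ||

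If $\varepsilon<\beta\|b\|$, the sum in (6.1) has order $1/t$ for these problems, by Theorem 6.3. So the zigzag condition cannot be omitted from Theorem 4.5. In more variables, the long step may itself start a zigzag.

**Theorem 7.2:**

Assume (2.1)–(2.3) and (6.2), with $p=1$ and $f$ linear. Suppose $b$ is nonzero and is not an eigenvector of $W$, so that $n\ge3$. For each $\beta>0$ there is an $\varepsilon_0>0$ such that, whenever $0<\varepsilon<\varepsilon_0$,

$$\ell(k)\asymp1/\delta_k\qquad\text{and}\qquad N(t)\asymp1/t.$$

**Proof:**

By Theorem 6.3 it suffices to prove $\liminf\delta_k\ell(k)>0$. Put

$$F=-\nabla^2\Lambda(x^*),\qquad z=\sum_{i>1}\frac{\nabla g_i(x^*)}{g_i(x^*)},$$

so that $b=P^*(z-Fh)$. Since $P^*\nabla f=0$ and $G_1(0)\to1$, the previous stopping test shows that

$$\chi_k=\delta^{-1}P^*\nabla G_1(0)+P^*z$$

satisfies $\limsup\|\chi_k\|\le\varepsilon/\beta$. It is enough to consider a subsequence on which $\chi_k\to\chi$. For bounded $\xi\in\Omega$ and bounded $v\in T$,

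$$P^*\nabla G_1(\xi)=\delta\big[\chi-P^*z-P^*F\xi+o(1)\big],$$

$$H(\xi)v=\beta G_1^{-2}(\nabla G_1\cdot v)\nabla G_1+\delta\beta G_1^{-1}Fv+o(\delta).\tag{7.1}$$

By Lemma 4.1, $\xi_1\to-h/(1+\beta)$ and $G_1(\xi_1)\to\beta/(1+\beta)$. Since $q_1\in T$,

$$q_1/\delta\to\tau=(1+\beta)\chi-b.$$

For small $\varepsilon$ this vector is nonzero. As in Theorem 7.1, $s_1$ is bounded. So $G_1$ changes by $O(\delta)$ along this step, and $G_0$ is constant on it. Then (3.2), (7.1) and $q_2=q_1-H_1s_1$ give

$$s_1\to s=\frac{\|\tau\|^2}{(1+\beta)\,\tau\cdot W\tau}\,\tau,\qquad P^*q_2/\delta\to\tau-(1+\beta)Ws,$$

$$h\cdot q_2/\delta\to-\frac{(1+\beta)^2}\beta\Big[(\chi-b)\cdot s-\tfrac12s\cdot Ws\Big].$$

For $\chi=0$, the limit of $P^*q_2/\delta$ is nonzero because $b$ is not an eigenvector of $W$. The last bracket then equals $(\beta+\frac12)\,s\cdot Ws>0$. By continuity there is an $\varepsilon_0$ such that, for $\varepsilon<\varepsilon_0$ and $\|\chi\|\le\varepsilon/\beta$, the bracket is positive and both $\tau$ and $\tau-(1+\beta)Ws$ have norm greater than $2\varepsilon$.

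Thus the subproblem does not stop in two steps, and the limit of $e_2$ is neither parallel nor orthogonal to $a$. Since $H\succeq aa^T$ on $\Omega$, $\lambda_2$ is bounded and $\|s_2\|=O(\delta)$. Consequently $H_2$ tends to a positive multiple of $aa^T$, and (3.2) gives $\rho_2\ge c$.

By Lemma 3.2, $\|s_j\|\le C\delta$ for $2\le j\le1/\delta$. These iterates stay bounded, so $\|P^*H\|=O(\delta)$ along them by (7.1). Each step therefore changes $P^*q_j$ by $O(\delta^2)$. Its norm must fall from above $2\varepsilon\delta$ to at most $\varepsilon\delta$ before the subproblem stops, and this takes at least $c/\delta$ steps. ||
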